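# Markov Decision Problems Are Exponentially Weaker Than Linear Programs Under Cost-Linear Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Every discounted Markov decision problem (MDP) is a linear program (LP) of the same size. We show that the converse fails for encodings whose dynamics are fixed and whose costs are linear in the LP objective. Such an encoding of the $n\times n$ assignment problem needs $\binom{n}{\lfloor n/2\rfloor}$ state–action pairs, whatever its discount rate and transition probabilities. An LP with $k$ inequalities can need $2^{\Omega(k)}$, which is the worst possible. An exact-cover problem has an encoding of quasi-polynomial size exactly when it has a classical $(\min,+)$ dynamic program of quasi-polynomial size.

The gap persists under approximation. Among polynomial-size encodings whose policies all yield fractional matchings, the best ratio for maximum-weight bipartite matching is $\sqrt n$, up to logarithmic factors. For polynomial horizons, a ratio $\alpha\le\sqrt n$ takes size $\exp(n/\alpha^2)$, up to logarithmic factors in the exponent.

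## 1 INTRODUCTION

A *formulation* of a linear program as a Markov decision problem is a controlled Markov process, together with a linear rule that turns each objective vector into instantaneous costs. The optimal total cost from the initial state must equal the optimum of the LP. Classical dynamic programs are formulations of this kind. A general MDP can also use random transitions, return to a state indefinitely, and charge costs that cancel one another.

Littman, Dean and Kaelbling (1995) ask in several ways whether MDPs are more special than LPs. They ask whether the two are equivalent with respect to strong polynomiality, and whether the LPs that arise from MDPs include the bad examples for the simplex method. They also call for a characterization of the problems on which aggregation and decomposition succeed. Much of the evidence suggests that MDPs are as general as LPs. Both problems are P-complete (Papadimitriou and Tsitsiklis, 1987). MDPs supply hard instances for randomized pivot rules (Friedmann et al., 2011) and for path-following interior-point methods (Kaul and Végh, 2026).

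This paper shows that, as formulations, MDPs are exponentially weaker. For the assignment problem, no MDP improves on dynamic programming over subsets by more than a polynomial factor. For matching, no polynomial-size MDP with feasible outcomes comes close to the greedy algorithm.

The bounds are unconditional, but they concern formulations only. A reduction that computes its costs or dynamics nonlinearly from the objective escapes them, as P-completeness shows. In particular, we do not decide the question about strong polynomiality. The next section fixes the model.

## 2 MARKOV DECISION PROBLEMS AS FORMULATIONS

An MDP has finitely many states, an initial state $s_0$, and a discount rate $0<\gamma<1$. Each state has its own finite, nonempty set of actions. The *size* $m$ is the total number of actions, that is, of state–action pairs. Action $a$ leads to state $t$ with probability $p_a(t)$. We allow $\sum_t p_a(t)\le 1$, and the remaining probability ends the process. Write $q_a=\gamma p_a$.

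Each action has a *feature vector* $f_a\in\mathbb R^E$, where $E$ is a finite set of coordinates. Given an objective $w\in\mathbb R^E$, action $a$ costs $f_a\cdot w$. Features, probabilities and discount rate are arbitrary real numbers that do not depend on $w$.

The *outcome* of a policy from state $s$ is its expected discounted sum of features. Let $Q_s$ be the set of outcomes of all policies, including randomized and history-dependent ones. This set is the convex hull of the outcomes of stationary deterministic policies (Puterman, 1994). For each action $a$ of $s$,

$$Q_s\supseteq f_a+\sum_t q_a(t)Q_t. \tag{1}$$

The MDP is a *formulation* of a polytope $P$ if $Q_{s_0}=P$. Equivalently, its optimal total cost from $s_0$ is $\min_{x\in P}w\cdot x$ for every $w$.

The MDP has *horizon* $H$ if every trajectory ends after at most $H$ actions. Its transition graph is then acyclic, with the stage counted as part of the state. Logarithms are to base two.

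### 2.1 OTHER CRITERIA

Suppose the $q_a(t)$ are arbitrary nonnegative weights, and some positive vector $h$ satisfies $\sum_t q_a(t)h_t\le\gamma h_s$ for every action $a$ of every state $s$. Replace $q_a(t)$ by $q_a(t)h_t/h_s$ and $f_a$ by $f_ah_{s_0}/h_s$. The result is a discounted MDP with the same outcomes from $s_0$ (Veinott, 1969). We call this *rescaling*.

Such an $h$ exists for every acyclic system. It also exists under the cost-to-target criterion if all policies reach the target: take the maximum expected time to the target. Our bounds therefore cover both cases. We do not treat average cost.

### 2.2 A NORMAL FORM

The following is potential-based cost shaping (Ng et al., 1999), applied to each coordinate.

**Lemma 1.** *A formulation of $P\subseteq\mathbb R_+^E$ can be changed into one whose features $g_a$ are nonnegative and whose states are all reachable. Size and horizon grow by at most one. They do not grow if every coordinate has minimum zero on $P$. Every linear map that is constant on $P$ is then constant on each $Q_s$.*

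*Proof.* Delete the unreachable states. Let $o_s$ be the coordinatewise minimum of $Q_s$, and for an action $a$ of $s$ put

$$g_a=f_a+\sum_t q_a(t)o_t-o_s.$$

By (1), $g_a\ge0$. The added terms telescope, so all outcomes from $s$ are translated by $-o_s$. If $o_{s_0}\ne0$, add an initial state with one action, having feature $o_{s_0}\ge 0$ and weight one on $s_0$, and rescale. Finally, by (1), a linear map that is constant on $Q_s$ is constant on $Q_t$ for each successor $t$. ∎

In this *normal form* there is no cancellation. Suppose a stationary deterministic policy $\pi$ has outcome $x$ from $s_0$. Say that $\pi$ *visits* $s$ if it reaches $s$ with positive probability. Its outcome $y_s$ from a visited state satisfies

$$\operatorname{supp} g_{\pi(s)}\subseteq\operatorname{supp} y_s\subseteq\operatorname{supp} x. \tag{2}$$

## 3 GENERAL RESULTS

The *assignment polytope* is the convex hull of the $n\times n$ permutation matrices. It is described by $n^2$ inequalities and $2n$ equations. The *tour polytope* is the convex hull of those permutation matrices that form a single cycle.

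**Theorem 1.**

*(a) For $n\ge2$, the least size of a formulation of the assignment polytope lies between $\binom n{\lfloor n/2\rfloor}$ and $n2^{n-1}$.*

*(b) For $n\ge3$, the least size for the tour polytope lies between $\frac1n\binom n{\lfloor n/2\rfloor}$ and $n^22^n$.*

*(c) Every polytope with $k$ facets has a formulation of size at most $2^k$. Some polytopes with at most $k$ facets need size $2^{\Omega(k)}$.*

More generally, let $E$ be a collection of nonempty subsets of a set $U$ of $u\ge2$ items. An *exact cover* is a subcollection that partitions $U$. We identify sets with their incidence vectors. A permutation is an exact cover of the rows and columns by row–column pairs. A *$(\min,+)$ circuit* has inputs $w_e$ and binary minimum and addition gates. It is the usual model of pure dynamic programming.

**Theorem 2.** *Let $P\neq\emptyset$ be the convex hull of all exact covers of $U$ by $E$. If $P$ has a formulation of size $m$, then $\min_{x\in P}w\cdot x$ has a $(\min,+)$ circuit of size*

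$$O\big(|E|\,((m+1)u)^{\lceil\log u\rceil}\big).$$

*Conversely, such a circuit with $z$ nodes gives a formulation of size at most $2z$.*

For approximation we maximize rewards. A *fractional matching* is a nonnegative $n\times n$ matrix whose row and column sums are at most one. An MDP *approximates matching within ratio $\alpha$* if two conditions hold. First, every outcome from $s_0$ is a fractional matching. Second, for every $w\ge0$, the optimal total reward is at least $1/\alpha$ times the maximum weight of a matching.

**Theorem 3.** *There is a constant $c_0>0$ such that the following hold for $n\ge2$.*

*(a) An MDP of size $m$, with any discount rate, that approximates matching within ratio $\alpha$ satisfies*

$$\alpha\ge \frac{c_0\sqrt n}{\log^{3/2}(mn)\,\log n}.$$

*(b) If it also has horizon $H$, then*

$$\alpha\ge\frac{c_0}{\log^8(nH)}\sqrt{\frac n{\log(mn)}}.$$

*(c) For each integer $1\le k\le n$, ratio $6\sqrt{n/k}$ is achieved by a deterministic MDP of size $n^{O(k)}$ and horizon $O(\sqrt n)$.*

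Thus the best ratio at polynomial size is $\sqrt n$, up to logarithmic factors. The greedy algorithm achieves ratio 2.

Now limit the horizon to $n^b$ for a constant $b\ge1$, and let $1\le\alpha\le\sqrt n$. By (b) and (c), the logarithm of the least size for ratio $\alpha$ is $n/\alpha^2$, up to factors polylogarithmic in $n$. For $\alpha<6$, the upper bound comes from exact dynamic programming over subsets.

The last theorem shows that exact bounds for MDPs cannot be obtained by first removing their cycles.

**Theorem 4.** *For every $N$ and $\gamma$, some MDP with $N$ states and two actions per state formulates a polytope whose finite-horizon formulations all have size at least $2^{N/2}$.*

### 3.1 EARLIER WORK

A formulation of size $m$ expresses $P$ as the projection of an LP with $m$ inequalities (D'Epenoux, 1963; see also Martin et al., 1990). Lower bounds on such *extended formulations* (Fiorini et al., 2015; Rothvoss, 2017) therefore apply to MDPs. They already give $2^{\Omega(n)}$ for tours, though not the sharp base 2. They cannot separate MDPs from LPs.

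Jerrum and Snir (1982) showed that the subset recursions for assignments and tours are optimal among $(\min,+)$ circuits. Jukna and Seiwert (2020) studied approximation by such circuits. Hertrich and Loho (2024) used extended formulations to bound input-convex neural networks, which are close relatives of finite-horizon formulations.

The closest exact result we know is due to Hertrich and Stargalla (2026), whose preprint we cite from memory. It gives exponential bounds for bipartite perfect matchings and directed spanning trees, in acyclic circuits with maximum, addition and positive scalar gates. Theorem 1 allows cycles and is tight up to polynomial factors. By Theorem 4, cycles can give exponential savings.

Theorem 3 uses the approximation method of Razborov (1985), which was extended to acyclic circuits with real-valued gates by Pudlák (1997) and by Haken and Cook (1999). Cavalar et al. (2025) proved a bound of $2^{n^{1/3-o(1)}}$ for monotone Boolean circuits that decide perfect matching. Part (a) adapts their sunflower argument and adds a fixed-point construction to handle cycles. Part (b) uses affine approximators instead, which is what gives the nearly linear exponent.

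## 4 EXACT FORMULATIONS

### 4.1 A SEPARATOR LEMMA

An exact cover *respects* a partition of $U$ if each of its sets lies within one block.

**Lemma 2.** *Let $X$ be a nonempty family of exact covers. Suppose $\operatorname{conv}X$ has a formulation in normal form. Then one can attach a partition $\Pi_a$ of $U$ to each action, with the following property. For every $x\in X$ and $x'\subseteq x$ with $|x'|\ge2$, some $\Pi_a$ is respected by $x$ and has no block containing more than half of the sets of $x'$.*

*Proof.*

1. Attach a demand vector to each state.

   Let $A$ be the item–set incidence matrix, so that $Ax=\mathbf 1$ on $X$. By Lemma 1, $A$ takes a single value $b_s\ge0$ on $Q_s$. By (1), every action $a$ of $s$ satisfies
   $$b_s=Ag_a+\sum_t q_a(t)b_t. \tag{3}$$

2. Define the partitions.

   Let $a$ be an action of $s$. Two items share a block of $\Pi_a$ if they agree in $b_s$, agree in $b_t$ for every successor $t$ of $a$, and belong to the same sets of $\operatorname{supp} g_a$.

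   The cover $x$ is a vertex, so it is the outcome of a stationary deterministic policy $\pi$. At a visited state, $b_s=Ay_s$, and $y_s$ is supported in $x$ by (2). The sets of $x$ are disjoint, so $b_s$ is constant on each of them. Also $\operatorname{supp} g_{\pi(s)}\subseteq x$. Hence $x$ respects $\Pi_{\pi(s)}$ for every visited $s$.

3. Show that one of these partitions is balanced.

   Suppose instead that, for every visited $s$, some block $C_s$ of $\Pi_{\pi(s)}$ contains more than half of the sets of $x'$. Let $\psi(s)$ be the value of $b_s$ on $C_s$.

   If $t$ is a successor of $\pi(s)$, then $C_s$ meets $C_t$, and $b_t$ is constant on both. So $b_t$ equals $\psi(t)$ on $C_s$.

   A block that meets a set of $\operatorname{supp} g_{\pi(s)}$ lies inside that set. Since $C_s$ contains at least two sets of $x$, the vector $Ag_{\pi(s)}$ vanishes on $C_s$. Evaluating (3) there gives
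   $$\psi(s)=\sum_t q_{\pi(s)}(t)\,\psi(t).$$
   Therefore $\max\psi\le\gamma\max\psi$, and $\psi=0$. But $\psi(s_0)=1$. ∎

### 4.2 ASSIGNMENTS, TOURS AND SPARSE PROGRAMS

*Proof of Theorem 1.* For (a) and (b), every coordinate has minimum zero, so Lemma 1 does not increase the size. Apply Lemma 2 with $x'=x$. Each permutation in $X$ respects one of at most $m$ partitions whose blocks contain at most $h=\lfloor n/2\rfloor$ rows.

If the blocks contain $k_1,k_2,\ldots$ rows, at most $\prod_i k_i!$ permutations respect the partition. By log-convexity of the factorial, this product is at most $(h!)^2$. Thus $m\ge |X|/(h!)^2$. Taking $|X|=n!$ and $|X|=(n-1)!$ gives the two lower bounds.

For the upper bound in (a), assign the rows in order and let the state be the set of columns used. This takes $n2^{n-1}$ actions. For (b), use the recursion of Bellman (1962) and Held and Karp (1962).

For (c), a polytope with $k$ facets has at most $2^k$ vertices. One state with an action for each vertex formulates it.

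For the lower bound, take a 3-regular expander $\Gamma$ on $\{1,\dots,n\}$. Allow the pair $(i,j)$ if $i=j$ or if $ij$ is an edge of $\Gamma$. The permutations that use only allowed pairs span a face of the assignment polytope with at most $4n$ facets.

Fix a partition whose blocks contain at most $n/2$ rows. By expansion, $\Omega(n)$ edges $ij$ of $\Gamma$ have rows $i$ and $j$ in different blocks. For each of them, at least one of the pairs $(i,j)$ and $(j,j)$ is cut by the partition. A pair arises at most three times, so $\Omega(n)$ allowed pairs are cut.

Draw a random permutation as follows. Mark each edge of $\Gamma$ independently with probability $1/2$. Transpose the ends of each marked edge that has no marked neighbor, and fix all other points. Each allowed pair $(i,j)$ is used with probability at least $1/32$, and this event depends only on marks within bounded distance of $i$. So $\Omega(n)$ of the cut pairs give independent events, and the partition is respected with probability $2^{-\Omega(n)}$. Lemmas 1 and 2 give $m+1\ge2^{\Omega(n)}$. ∎

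### 4.3 DECOMPOSITION

*Proof of Theorem 2.* Lemmas 1 and 2 supply at most $m+1$ partitions. For nonempty $C\subseteq U$, let $V_0(C)=w_C$ if $C\in E$, and $V_0(C)=\infty$ otherwise. Define

$$V_d(C)=\min\Big\{V_0(C),\ \min_a\sum_{D\in\Pi_a,\ D\cap C\ne\emptyset}V_{d-1}(C\cap D)\Big\}.$$

Every finite term is the cost of an exact cover of $C$.

Conversely, let $x$ be an exact cover of $U$. Let $x'\subseteq x$ have union $C$ and between $1$ and $2^d$ sets. We claim that $V_d(C)\le w\cdot x'$. This is clear when $|x'|=1$. Otherwise Lemma 2 splits $x'$ into parts of at most $2^{d-1}$ sets, and induction applies.

Hence $V_{\lceil\log u\rceil}(U)$ is the optimum. Each call makes at most $(m+1)u$ further calls. Dropping the infinite terms, which do not depend on $w$, leaves a circuit of the stated size.

In the other direction, make each node of the circuit a state. An input has one terminating action whose feature is a unit vector. A minimum gate has one action for each argument. An addition gate has one action with weight one on each argument. Then rescale. ∎

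### 4.4 FINITE AND INFINITE HORIZONS

*Proof of Theorem 4.* Give the $2N$ actions distinct unit feature vectors. Outcomes are then discounted action frequencies. They satisfy the flow equations $Ax=\mathbf e_{s_0}$, in which an action $a$ of state $s$ has column $\mathbf e_s-\gamma p_a$.

Choose the $p_a$ to be strictly positive probability vectors. Each column then ranges over a relatively open part of the hyperplane with coordinate sum $1-\gamma$. This hyperplane spans $\mathbb R^N$, so for a generic choice any $N$ columns are independent. The $2^N$ stationary deterministic policies give distinct vertices, each supported on exactly its $N$ actions. Every coordinate has minimum zero.

Put a finite-horizon formulation of this polytope in normal form. Call a vector *light* if it has at most $N/2$ nonzero entries. Two points of $Q_s$ differ by a vector in the kernel of $A$, and a nonzero kernel vector has more than $N$ nonzero entries. So each $Q_s$ contains at most one light point.

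Take a vertex $x$ and a stationary deterministic policy that attains it. The vector $x$ is not light. By acyclicity, some visited state $s$ has an outcome $y_s$ that is not light, while all successors of its action have light outcomes. That action alone then determines $y_s$.

By (2), $\operatorname{supp} y_s\subseteq\operatorname{supp} x$, which fixes more than $N/2$ of the choices that define $x$. One action can therefore serve at most $2^{N/2}$ of the $2^N$ vertices. ∎

## 5 APPROXIMATE FORMULATIONS

We now prove Theorem 3. Rows and columns are the $2n$ vertices of a complete bipartite graph, and coordinates are its edges.

Put the MDP in normal form. Write $F_s(w)=\max_{x\in Q_s}w\cdot x$ and $F=F_{s_0}$. The optimality equations are

$$F_s(w)=\max_a\Big[g_a\cdot w+\sum_t q_a(t)F_t(w)\Big]. \tag{4}$$

Their right-hand sides are computed from the inputs $w_e$ and $F_t$ by a circuit with $G=(mn)^{O(1)}$ nodes and depth $O(\log(mn))$. Its gates have the form $\max(y,z)$ or $\beta y+\beta'z$ with $\beta,\beta'\ge0$.

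For a vertex set $W$, let $B(W)$ be the set of edges with an end in $W$. All outcomes are fractional matchings, so every edge set $T$ satisfies

$$F(B(W)\cup T)\le|W|+|T|. \tag{5}$$

A *$\delta$-random* set contains each vertex independently with probability $\delta$. It has at most $4\delta n$ vertices with probability at least $1/2$.

Both lower bounds exhibit a perfect matching $M$ for which $F(M)$ is small, and conclude from $\alpha\ge n/F(M)$. The matching comes from the following lemma.

**Lemma 3.** *Let $2^\ell\ge2G$. For each gate and each $j$ with $\ell<j\le2\ell$, suppose at most $(n/6)^j$ matchings of size $j$ are declared critical. Then some perfect matching contains none of them.*

*Proof.* A random perfect matching contains a given matching of size $j$ with probability $(n-j)!/n!\le(3/n)^j$. The union bound is at most $G\sum_{j>\ell}2^{-j}\le1/2$. ∎

### 5.1 ARBITRARY DISCOUNT RATES

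We use the robust sunflower lemma of Alweiss et al. (2021), in the form that follows from Rao (2020) and Bell et al. (2021).

**Robust sunflower lemma.** *There is a constant $C_0$ such that the following holds for $k\ge2$ and $0<\delta,\epsilon\le1/2$. Every family of more than $(C_0\log(k/\epsilon)/\delta)^k$ sets of size $k$ has a subfamily of at least two sets, with intersection $Z$, such that for a $\delta$-random $W$ some member of the subfamily lies in $W\cup Z$ with probability at least $1-\epsilon$.*

Let $\ell=\lceil\log 2G\rceil$, and let $\mathcal T$ be the set of matchings with at most $2\ell$ edges. Put $\epsilon=1/(4G|\mathcal T|)$ and $\kappa=C_0\log(4\ell/\epsilon)/\delta$. Choose $\delta$ so that $36\ell\kappa^2=n$. Then

$$\delta=O\big(\ell^{3/2}\log n/\sqrt n\big).$$

We may assume $\delta\le1/2$, since otherwise part (a) follows from $\alpha\ge1$.

Let $\mathcal S\subseteq\mathcal T$ consist of proper supersets of a matching $K$. Say that $W$ *catches* $\mathcal S$ if $T\setminus K\subseteq B(W)$ for some $T\in\mathcal S$. Call $\mathcal S$ a *sunflower with core $K$* if a $\delta$-random set catches it with probability at least $1-\epsilon$. The next lemma follows Cavalar et al. (2025).

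**Lemma 4.** *For $1\le j\le2\ell$, any family of more than $(n/6)^j$ matchings of size $j$ contains a sunflower.*

*Proof.* Color the vertices at random with $j$ colors. Call a matching *aligned* if its edges are monochromatic and have distinct colors. This has probability $j!/j^{2j}\ge(3j)^{-j}$. So some coloring aligns more than $(n/(18j))^j\ge\kappa^{2j}$ members.

An aligned matching is determined by its vertex set. Apply the robust sunflower lemma to these vertex sets, and let $Z$ be the resulting intersection. All selected matchings have the same edges inside $Z$, and these edges form a proper submatching $K$. If the vertices of $T$ lie in $W\cup Z$, then every edge of $T\setminus K$ has an end in $W$. ∎

*Proof of Theorem 3(a).*

1. Replace the number at each node by a table $\phi:\mathcal T\to\mathbb R$.

   For any matching $T$, define the *truncation*
   $$\phi^\downarrow(T)=\max\{\phi(K):K\subseteq T,\ |K|\le\ell\}.$$
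   Define the *closure* $\phi^*$ by downward induction on $|K|$:
   $$\phi^*(K)=\max\Big\{\phi(K),\ \max_{\mathcal S}\min_{T\in\mathcal S}\phi^*(T)\Big\}, \tag{6}$$
   where $\mathcal S$ ranges over the sunflowers with core $K$.

   The input $w_e$ receives the table $T\mapsto\mathbf 1[e\in T]$. A gate truncates its two input tables, applies its operation entry by entry, and takes the closure.

   Truncation and closure are monotone and commute with adding a constant. So raising all tables at the inputs $F_t$ by $z\ge0$ raises the output tables by at most $\gamma z$. The monotone map from these input tables to the output tables is therefore a contraction. Take its fixed point, and let $\phi_v$ be the resulting table at node $v$.

2. Find a perfect matching whose value the tables bound from above.

   Call $T$ *critical* at gate $v$ if $\phi_v(T)>\phi_v(K)$ for all $K\subsetneq T$. By (6), the critical matchings contain no sunflower. Lemmas 3 and 4 give a perfect matching $M$ that contains no critical matching of more than $\ell$ edges.

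   Put $\Phi_v=\phi_v^\downarrow(M)$. Among the members of $\mathcal T$ inside $M$, an inclusion-minimal maximizer of $\phi_v$ is critical. So the maximum over all these members is $\Phi_v$.

   Evaluate $\phi_v$ on the union of the matchings that attain $\Phi$ at the two inputs of $v$. This shows that $\Phi_v$ is at least the gate's operation applied to those two values. At the input $w_e$, the value of $\Phi$ is $\mathbf 1[e\in M]$. Thus $\Phi$ satisfies (4) for $w=M$, with $\ge$ in place of equality. Iterating (4) gives
   $$F(M)\le\Phi_{s_0}=\phi_{s_0}(T_0)$$
   for some $T_0\subseteq M$ with $|T_0|\le\ell$.

3. Bound the tables using a small vertex cover.

   For each gate and each $K$ at which a sunflower attains the maximum in (6), fix one such sunflower. We do this only at the fixed point, so there are at most $G|\mathcal T|$ of them, regardless of $\gamma$. Some $W$ with $|W|\le4\delta n$ catches them all.

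   Put $B=B(W)\cup T_0$ and $\Psi_v=\max\{\phi_v(T):T\in\mathcal T,\ T\subseteq B\}$. At a gate $v$, take a maximizer $T$ with as many edges as possible. If a sunflower had been fixed at $T$, a caught member would be a larger maximizer.

   Hence $\phi_v(T)$ equals its value before closure. This is at most the gate's operation applied to the values of $\Psi$ at its inputs. Thus $\Psi$ satisfies (4) for $w=B$, with $\le$ in place of equality, and $\Psi_{s_0}\le F(B)$.

Combining these steps with (5),

$$F(M)\le\phi_{s_0}(T_0)\le F(B)\le4\delta n+\ell=O\big(\sqrt n\,\ell^{3/2}\log n\big).$$

Since $\ell=O(\log(mn))$, part (a) follows. ∎

### 5.2 BOUNDED HORIZONS

The previous proof requires $W$ to touch every edge outside a core. A fixed policy earns a reward that is linear in $w$, so touching a fraction of those edges is already useful. That event is much more likely. The next lemma is a one-round form of the counting arguments of Alweiss et al. (2021) and Park and Pham (2024).

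**Lemma 5.** *Let $\mathcal F$ contain at least $\rho^c$ subsets of size $c\ge 1$ of an $n$-element set, where $n\le2^r$. Let $\Lambda$ be a positive integer with $\delta=16\Lambda/\rho\le1$. With probability at least $1-2^{-\Lambda c}$, a $\delta$-random set contains at least $c/r$ elements of some member of $\mathcal F$.*

*Proof.* A $\delta$-random set can be coupled to contain $\Lambda$ independent $(\delta/\Lambda)$-random sets. It therefore suffices to treat $\Lambda=1$.

Call $W$ *bad* if it contains fewer than $c/r$ elements of every member. For bad $W$ and $S\in\mathcal F$, let $Z=W\cup S$. The probability of drawing $W$ is at most $\delta^{-c}$ times that of drawing $Z$.

We count the pairs $(W,S)$ that give a fixed $Z$. Let $S_0$ be the first member of $\mathcal F$ contained in $Z$. Then $S_0\setminus S\subseteq W$, so $|S\setminus S_0|=|S_0\setminus S|<c/r$. There are at most $2^c$ choices for $S\cap S_0$, at most $n^{c/r}\le2^c$ for the rest of $S$, and at most $2^c$ for $W\cap S$. These choices determine the pair.

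Summing over $Z$ gives $|\mathcal F|\Pr[W\text{ is bad}]\le(8/\delta)^c=(\rho/2)^c$. ∎

*Proof of Theorem 3(b).* We may assume $\log m\le n$, since otherwise the bound is trivial.

1. Normalize the circuit and choose parameters.

   The MDP is acyclic, so (4) gives an ordinary circuit for $F$, with at most $G$ nodes and depth $D=O(H\log(mn))$. Divide the function at each node by its value at $w=\mathbf 1$, and discard the nodes at which this value is zero.

   Node $v$ now computes a monotone function $F_v$ with $F_v(\mathbf 1)=1$. Each gate is a convex combination, or has the form $\max(\beta y,\beta'z)$ with $0\le\beta,\beta'\le1$. The output is $F/F(\mathbf 1)$, and $F(\mathbf 1)\le n$. Set
   $$r=\lceil\log(4Dn^3)\rceil,\qquad \tau=2^{1-r},\qquad \theta=\frac1{2r^3},\qquad \eta=(n+2)\tau,$$
   $$\ell=\max\{2r^3,\lceil\log2G\rceil\},\qquad \rho=\sqrt{\frac n{96\ell}},\qquad \Lambda=8r^3,\qquad \delta=\frac{16\Lambda}\rho .$$
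   Note that $r=O(\log(nH))$. If $\delta>1$, the bound is trivial. So assume $\delta\le1$, which implies $n\ge96\ell$.

2. Define affine lower bounds at each node.

   A *claim* is a pair $(\varphi,\lambda)$. The number $\varphi$ and the entries of $\lambda\in\mathbb R^E$ are multiples of $\tau$ in $[0,1]$, and $\lambda$ is supported on a matching of at most $2\ell$ edges. There are at most $G\,2^r(n^22^r)^{2\ell}\le 2^{6r\ell}/4$ pairs of a node and a claim. Put $\epsilon=2^{-6r\ell}$.

   A vertex set $W$ *violates* a claim at $v$ if $F_v(B(W))<\varphi+\lambda\cdot B(W)$. Begin with the family $\mathcal W$ of all vertex sets of size at most $4\delta n$, under the $\delta$-random measure. Whenever the violators in $\mathcal W$ of some claim at some node form a nonempty family of measure at most $\epsilon$, delete them. Each pair causes at most one deletion, so the final $\mathcal W$ has measure at least $1/4$.

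   A claim is *valid* at $v$ if no member of $\mathcal W$ violates it and $\lambda\cdot w\le F_v(w)$ for all $w\ge0$. The second condition implies $\|\lambda\|_1\le1$. The *score* of a claim is $\varphi+\theta\|\lambda\|_1$.

   Let $\sigma_v(T)$ be the best score of a valid claim supported in $T$. The zero claim is always valid. Call $T$ *critical* at $v$ if $\sigma_v(T)>\sigma_v(K)+\eta$ for all $K\subsetneq T$.

3. Show that at most $(n/6)^j$ matchings of size $j$ are critical at $v$, for $\ell<j\le2\ell$.

   Suppose there are more. Fix a best claim $(\varphi_T,\lambda_T)$ for each such $T$. Its support is all of $T$. Divide the edges of $T$ into $r$ classes, where class $i$ contains those with weight in $[2^{1-i},2^{2-i})$.

   There are at most $(j+1)^r\le2^j$ possible lists of class sizes. So more than $(n/12)^j$ critical matchings share one list $c_1,\dots,c_r$. Call class $i$ *big* if $c_i\ge j/r^2$. The other classes together hold fewer than $j/r$ edges, and can be filled in at most $n^{2j/r}\le2^j$ ways.

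   Reveal the classes in order, heaviest first. If every big class $i$ had at most $(n/24)^{c_i}$ possibilities given the earlier classes, there would be at most $(n/12)^j$ matchings in all.

   Hence there is a big class $i$, of size $c=c_i$, and a family of more than $(n/24)^c$ critical matchings with the following property. Their earlier classes have a common union $K$, and their $i$th classes $S_T$ are distinct. Write $\omega=2^{1-i}$, and note that $c>\ell/r^2\ge2r$. Let $(\bar\varphi,\bar\lambda)$ be the mean of $(\varphi_T,\lambda_T|_K)$ over this family.

   Fix $K'\subseteq K$. The numbers $\varphi_T+\lambda_T\cdot K'$ lie in $[0,2]$. So a fraction at least $\tau/3\ge2^{-c}$ of the family satisfies
   $$\varphi_T+\lambda_T\cdot K'\ge\bar\varphi+\bar\lambda\cdot K'-\tau. \tag{7}$$
   These members give at least $(n/48)^c$ distinct matchings $S_T$. Each is specified by its rows, its columns and one of $c!\le(2\ell)^c$ bijections. They therefore have at least $\rho^c$ distinct row sets or at least $\rho^c$ distinct column sets.

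   By Lemma 5, one of these $S_T$ has at least $c/r$ edges in $B(W)$, except with probability $2^{-8r\ell}$. This holds for all $K'$ at once, except with probability $2^{2\ell-8r\ell}\le\epsilon$.

   For $W\in\mathcal W$ outside the exceptional event, take $K'=K\cap B(W)$ and the corresponding $T$. The validity of its claim and (7) give
   $$F_v(B(W))\ge\big(\bar\varphi-\tau+\omega c/r\big)+\bar\lambda\cdot B(W).$$
   The constant in parentheses is nonnegative because $\omega\ge\tau$. It is at most one because some such $W$ exists.

   Round this constant and $\bar\lambda$ down to multiples of $\tau$. The result is a claim supported in $K$ whose violators in $\mathcal W$ have measure at most $\epsilon$. By the construction of $\mathcal W$, it has none. The condition $\lambda\cdot w\le F_v(w)$ survives restriction, averaging and rounding down, so the claim is valid. Thus
   $$\sigma_v(K)\ge\bar\varphi+\theta\|\bar\lambda\|_1+\omega c/r-\eta.$$

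   In each original claim, the edges outside $K$ contribute at most $2\theta\omega j\le\omega c/r$ to the score. So $\sigma_v(K)+\eta$ is at least the mean of the $\sigma_v(T)$. This contradicts the criticality of a member with least score.

4. Carry claims through the circuit.

   Take $M$ from Lemma 3, and let $\Phi_v=\max\{\sigma_v(T):T\subseteq M,\ |T|\le\ell\}$. We show by induction that a node of depth $d$ satisfies
   $$\Phi_v\ge\theta F_v(M)-d(\ell+1)\eta. \tag{8}$$

   At an input $w_e$, use the claim $(0,\mathbf e_e)$ if $e\in M$, and the zero claim otherwise. At a convex combination, combine the best claims of the two inputs. At a maximum, scale the best claim of the input that attains the maximum at $M$.

   Rounding down gives a valid claim and loses at most $\eta$ in score. Its support lies in $M$ and has at most $2\ell$ edges. While the support has more than $\ell$ edges it is not critical, so we can shrink it at a further loss of at most $\eta$. At most $\ell$ such steps are needed, which proves (8).

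5. Bound the score at the output.

   Take a valid claim at the output, supported on at most $\ell$ edges. By (5), it has $F(\mathbf 1)\varphi\le4\delta n$ and $F(\mathbf 1)\|\lambda\|_1\le\ell$. The choice of $r$ gives $F(\mathbf 1)D(\ell+1)\eta\le1$. So (8) yields
   $$F(M)\le\frac{4\delta n+1}{\theta}+\ell=O\big(r^6\sqrt{n\ell}\big).$$

Since $\ell=O(r^3\log(mn))$, part (b) follows. ∎

### 5.3 A MATCHING CONSTRUCTION

*Proof of Theorem 3(c).* Let $R$ be the least power of two with $R\ge\sqrt{2n/k}$. Take a 4-wise independent family of $O(n^4)$ hash functions from the $2n$ vertices to $R$ buckets. Truncated polynomials of degree at most three over a binary field give such a family.

The MDP first chooses a hash function. It then passes through the buckets, and in each one chooses a matching of at most $k$ edges inside that bucket. Every trajectory yields a matching. The size is $n^{O(k)}$ and the horizon is $R+1$.

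Fix an optimal matching, and choose the hash function at random. A given edge of the matching lies inside a bucket with probability $1/R$. Conditional on this, the expected number of its other edges in the same bucket is at most $n/R^2\le k/2$. By Markov's inequality, the bucket holds at most $k$ of its edges with conditional probability at least $1/2$.

Selecting the edges of the optimal matching in all such buckets collects a fraction at least $1/(2R)$ of its weight in expectation. Some hash function does at least this well, and $2R\le6\sqrt{n/k}$. ∎

## 6 SUMMARY AND CONCLUSIONS

We have compared MDPs with LPs under encodings that keep the dynamics fixed and the costs linear in the objective. Passing from an MDP to an LP costs nothing in size. Passing from an LP with $k$ inequalities to an MDP costs $2^{\Theta(k)}$ in the worst case, and the assignment problem already shows an exponential gap.

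The results also limit aggregation. The subset MDP for assignments has an equivalent LP with $n^2$ variables. Yet no aggregation that is independent of the objective, maps costs linearly and preserves the optimum can shrink that MDP by more than a polynomial factor. For exact-cover problems in general, recursive decomposition accounts for all small formulations, up to quasi-polynomial growth in size.

Two questions remain. At arbitrary discount rates, Theorem 3(a) gives only the cube root of the exponent obtained for polynomial horizons, and we do not know whether long horizons really help. We also do not know whether the quasi-polynomial loss in Theorem 2 is necessary.
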